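\documentclass[a4paper,11pt]{article}
\usepackage[a4paper,hmargin={2.5cm,2.5cm},vmargin={3cm,3cm}]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{The cost of arbitrary signs for stable basis pursuit\\ in radial MRI}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the radial spokes that basis pursuit needs to recover a fixed image with $s$ non-zero pixels. Let the support be a square, and let the side of the field of view be at least $s^{\gamma}$ for some $\gamma>5/6$. Ignoring logarithms, $s^{1/2}$ spokes suffice if the signs of the pixels are random. We prove that for arbitrary signs, recovery from data of any fixed polynomial precision requires $s^{7/12}$ spokes under every law of the angles, and $s^{2/3}$ spokes if the angles are drawn independently from a bounded density. The second exponent is sharp. In fact, for every support we give an explicit angular density with which $s^{2/3}$ spokes suffice.
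\end{abstract}

\section{Introduction}

In compressed sensing (CS), a vector $x\in\C^n$ carried by a set $S$ of $s\ll n$ indices is reconstructed from data $y\approx Ax$ by basis pursuit:
\begin{equation}\label{BP}
\min_{z\in\C^n,\ \|Az-y\|_\infty\le\eta}\|z\|_1 .
\end{equation}
Here $\eta\ge0$ is the precision of the data. If the rows of $A$ are independent, isotropic and incoherent, about $s\ln n$ of them are enough, whatever the signs of $x$ \cite{CP}. The same is true for anisotropic rows, at the price of a condition number \cite{KG}.

An MRI scanner acquires whole trajectories, that is, blocks of rows. For independent blocks, Boyer, Bigot and Weiss \cite{BBW} bound the number of draws by the larger of two support-dependent parameters, $\Theta$ and $\Upsilon\le\Theta^2$. (We omit logarithms in this introduction.) Adcock, Boyer and Brugiapaglia \cite{ABB} remove $\Upsilon$ by assuming that the signs of $x$ are random, which allows the sampling density to be optimised in closed form. Ciuciu and Kazeykina \cite{CK} carry this approach over to the anisotropic setting. Still for random signs, they prove that $\Theta_S^2$ blocks suffice, where $\Theta_S$ is a symmetrised form of $\Theta$, and they compute the density minimising $\Theta_S$. Their stated aim is to obtain explicit optimal densities for radial and other non-Cartesian trajectories.

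This note examines how far that programme can go for radial spokes once the signs are no longer random. For a square of $s$ pixels one has $\Theta\asymp s^{1/2}$. Hence $s^{1/2}$ spokes suffice for random signs, while the estimate $\Upsilon\le\Theta^2$ gives $s$ spokes for arbitrary signs. The guarantee of \cite{AFST} for wavelet-sparse tomography is also linear in $s$. Three lines suffice for point sources with separated projections \cite{DDP}, but this excludes clusters of pixels.

We show that the random sign assumption has a polynomial effect, and that no density can compensate for it. For a square support in a sufficiently large field of view, and at any polynomial precision, every law of the angles needs $s^{7/12}$ spokes (Theorem~\ref{thm_any}). Bounded densities, among them the one given by the formula of \cite{CK}, need $s^{2/3}$ spokes (Theorem~\ref{thm_iid}). Conversely, $s^{2/3}$ spokes suffice for any fixed image on any support, with an explicit density that depends only on the support and is bounded for the square (Theorem~\ref{thm_up}). We know of no earlier bound for radial sampling that is sublinear in $s$ for all supports and signs.

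Functions invisible to finitely many projections are classical in tomography \cite{Lo}. Our task is to control where their $L^1$ mass lies. For Theorem~\ref{thm_any} we place wave packets on a variant of Elekes's grid of points and lines \cite{E}. The upper bound borrows the greedy selection of bushes from Bourgain \cite{Bo}, an overlap count from C\'ordoba \cite{Co}, and the golfing scheme \cite{G} in the $\ell^\infty$ form of \cite{BBW}. Replacing a line by a nearby one, as we do there, was suggested by low-crossing arguments in discrepancy theory \cite{M}.

Section 2 fixes the model and Section 3 states the results, which are proved in Section 4. Section 5 compares our density with that of \cite{CK}. Two quoted results are collected in the Appendix.

\section{Notation}

Let $S_R=\Z^2\cap[-R,R]^2$ for $R\in\mathbb N$. The field of view is $Q=S_N$, and $n=|Q|$. For $x\in\C^Q$ we put $\hat x(\xi)=\sum_p x_pe^{-ip\cdot\xi}$, and for functions $\hat f(\xi)=\int f(p)e^{-ip\cdot\xi}dp$. We write $P_S$ for restriction to $S$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, are absolute unless indicated otherwise.

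Let $\T=\R/2\pi\Z$ and $u_\theta=(\cos\theta,\sin\theta)$. Given angles $\theta_1,\dots,\theta_m$, the sensing matrix is
\[
Ax=\big(\hat x(tu_{\theta_l})\big)_{1\le l\le m,\ t\in\mathcal T},\qquad \mathcal T=N^{-1}\Z\cap[-5,5].
\]
Since $5>\pi\sqrt2$, the spokes reach the corners of k-space.

We say that $x\ne0$ is \emph{lost at precision $N^{-a}$} if some $x'\in\C^Q$ satisfies
\[
\|x'\|_1\le\tfrac12\|x\|_1,\qquad
\max_l\ \sup_{|t|\le5}\big|\hat x(tu_{\theta_l})-\widehat{x'}(tu_{\theta_l})\big|\le N^{-a}\|x\|_1 .
\]
In that case, for $y=Ax$ and any $\eta\ge N^{-a}\|x\|_1$, every minimiser of \eqref{BP} has relative $\ell^1$ error at least $1/2$. A finer readout along the spokes would not help.

For a non-empty $S\subset Q$ with $|S|=s$, let
\[
\tau_S(\theta)=\max_{r\in\R}\#\{q\in S:\ |q\cdot u_\theta-r|\le1\}.
\]
For each $\lambda\in\{1,2,4,\dots\}$ with $\lambda\le s$, cut $\T$ into $M_\lambda=\lceil s^{1/3}\lambda^{2/3}\rceil$ equal arcs. Let $\mathcal I_\lambda$ consist of those arcs that contain an angle with $\tau_S\ge\lambda$. Our sampling density is
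\begin{equation}\label{mu}
\mu_S=\frac1{Z_S}\sum_\lambda\sum_{I\in\mathcal I_\lambda}\frac{\mathbf 1_I}{|I|},\qquad Z_S=\sum_\lambda|\mathcal I_\lambda| .
\end{equation}
It is a regularised version of the density proportional to $\tau_S^{2/3}$.

Finally, we fix three real even Schwartz functions.
\begin{itemize}
\item $\beta:\R\to[0,1]$ is supported in $(-1,1)$, equals $1$ on $[-\frac14,\frac14]$, and $\sum_{r\in\Z}\beta(\cdot-r)=1$.
\item $\psi:\R\to\R$ has $\hat\psi$ supported in $[-5,5]$ and equal to $1$ on $[-4.6,4.6]$.
\item $\chi:\R^2\to\R$ has $\hat\chi\ge0$ supported in $|\xi|\le4.6$, with $\sum_{k\in\Z^2}\hat\chi(\cdot+2\pi k)=1$. Thus $\chi(p)=\delta_{p,0}$ on $\Z^2$, and $\hat\chi=1$ for $|\xi|\le5/4$.
\end{itemize}

\section{Main results}

\begin{theorem}\label{thm_any}
Let $a\ge1$, $R\ge R_0(a)$, $s=|S_R|$ and $N\ge s^{5/6+1/a}$. Let $\theta_1,\dots,\theta_m$ have an arbitrary joint law, with
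\[
m\le s^{7/12}/\ln s .
\]
Then there is a deterministic real image supported in $S_R$ that is lost at precision $N^{-a}$ with probability at least $9/10$.
\end{theorem}

\begin{theorem}\label{thm_iid}
Let $a,B\ge1$, $R\ge R_0(a,B)$, $s=|S_R|$ and $N\ge s^{5/6+1/a}$. Let $\theta_1,\dots,\theta_m$ be i.i.d.\ with a density bounded by $B$. Then the conclusion of Theorem~\ref{thm_any} holds whenever
\[
m\le s^{2/3}/\ln^2 s .
\]
\end{theorem}

\begin{theorem}\label{thm_up}
Let $N$ exceed an absolute constant, let $0<\varepsilon<1$, and let $x\in\C^Q$ be a fixed image supported in a set $S$ of size $s\ge1$. Let $\theta_1,\dots,\theta_m$ be i.i.d.\ with density $\mu_S$, where
\[
m\ge C s^{2/3}\ln^6(n/\varepsilon).
\]
With probability at least $1-\varepsilon$ the following holds: whenever $\|y-Ax\|_\infty\le\eta$, every minimiser $x^\sharp$ of \eqref{BP} satisfies $\|x^\sharp-x\|_1\le Cs^3\eta$. In particular, recovery is exact for $\eta=0$, and $x$ is not lost at precision $N^{-7}$.
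\end{theorem}

\begin{rem}
The density $\mu_{S_R}$ is bounded by an absolute constant (Proposition~\ref{prop_Z}), so Theorems \ref{thm_iid} and \ref{thm_up} match up to logarithms. Theorem~\ref{thm_any} also covers deterministic angles, dependent angles and singular laws designed with knowledge of the support. The lower bounds concern the decoder \eqref{BP} at polynomial precision. They make no claim about $\eta=0$.
\end{rem}

\section{Proofs}

Both lower bounds come from the following criterion, which lets us work in $\R^2$.

\begin{prop}\label{prop_tr}
There is $c_0>0$ with the following property. Let $\hat f,\hat g$ be smooth and supported in $|\xi|\le5/4$, with $\|f\|_{L^1}\ge1$. Suppose that
\begin{itemize}
\item[(i)] $\hat f=\hat g$ on each line $\R u_{\theta_l}$;
\item[(ii)] $\|g\|_{L^1}+\int_{|p|>R/2}|f|\le c_0\|f\|_{L^1}$;
\item[(iii)] $|\partial^\alpha(\hat f-\hat g)|\le C_\alpha R^{1+5|\alpha|/3}$ for all multi-indices $\alpha$.
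\end{itemize}
Let $x$ be the restriction to $S_R$ of whichever of $\operatorname{Re}f$, $\operatorname{Im}f$ has the larger $L^1$ norm. If $N\ge|S_R|^{5/6+1/a}$ and $R$ is large in terms of $a$ and $(C_\alpha)$, then $x$ is lost at precision $N^{-a}$.
\end{prop}

\begin{proof}
The disc and the lines are symmetric about the origin. Taking real or imaginary parts therefore preserves the hypotheses up to a factor $2$, and we may assume that $f,g$ are real.

If $F$ has spectrum in the disc, then $F=F*\chi=\sum_{q\in\Z^2}F(q)\chi(\cdot-q)$. Consequently
\[
\|F\|_{\ell^1(\Z^2)}\asymp\|F\|_{L^1},\qquad
\sum_{p\notin S_R}|F(p)|\lesssim\int_{|p|>R/2}|F|+R^{-1}\|F\|_{L^1}.
\]
Set $x'=x-(f-g)|_Q$. By (ii), $\|x'\|_1\lesssim(c_0+R^{-1})\|f\|_{L^1}$. For small $c_0$ and large $R$ we get $\|x\|_1\asymp\|f\|_{L^1}$ and $\|x'\|_1\le\frac12\|x\|_1$.

Since $5+5/4<2\pi$, Poisson summation and (i) show that $\sum_{p\in\Z^2}(f-g)(p)e^{-ip\cdot\xi}$ vanishes on the spokes. By (iii) and integration by parts, on the spokes we thus have, for every $k\ge3$,
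\[
|\hat x-\widehat{x'}|\le\sum_{p\notin Q}|(f-g)(p)|\lesssim_k RN^2(R^{5/3}/N)^k .
\]
As $R^{5/3}\le N^{1-c(a)}$ with $c(a)>0$, it remains to take $k$ large.
\end{proof}

We need two lemmas. Write $\sigma=\xi_2/\xi_1$ for the slope of a frequency. The first lemma locates a function from its profile in the coordinates $(\xi_1,\sigma)$.

\begin{lemma}\label{lem_loc}
Let $w\ge10$, $h>0$ and $\gamma\in\R$. Let $G$ be smooth and supported in $[-\frac w{10},\frac w{10}]\times[-w,w]$, and let $\hat F(\xi)=G(w(\xi_1-1),h(\sigma-\gamma))$. With $\langle p\rangle=1+|p_1+\gamma p_2|/w+|p_2|/h$,
\[
\int\langle p\rangle|F(p)|\,dp\lesssim\|G\|_{H^3},\qquad
|F(p)|\lesssim\frac{\|G\|_{W^{2,1}}}{wh\,\langle p\rangle^{2}} .
\]
\end{lemma}

\begin{proof}
In the affine coordinates $u=w(\xi_1-1)$, $v=h(\xi_2-\gamma\xi_1)$, the function $\hat F$ becomes $G_1(u,v)=G(u,v/(1+u/w))$. On the support, this substitution has bounded derivatives of orders $1$ to $3$ and Jacobian $\asymp1$. So it increases the two Sobolev norms by at most a constant factor. Moreover,
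\[
|F(p)|=(wh)^{-1}\big|\check G_1\big((p_1+\gamma p_2)/w,\ p_2/h\big)\big| .
\]
The first bound follows from Cauchy--Schwarz and Plancherel, and the second from integration by parts.
\end{proof}

The second lemma represents the constant $1$ on a finite set, using frequencies that are congruent to $1$ modulo as high a power of two as possible.

\begin{lemma}\label{lem_int}
Let $K$ be a power of two, $J\ge16K$ an integer, and $E\subset\R/\Z$ a finite set. For $q\in\{1,2,4,\dots,K\}$, call $\omega\in E$ \emph{$q$-crowded} if for some $\omega'\in E$ the difference $\omega'-\omega$ is within $4/J$ of one of $\frac1q,\dots,\frac{q-1}q$. Let $n_K=|E|$, and for $q<K$ let $n_q$ be the number of $2q$-crowded points. Then there are smooth functions
\[
\Phi_q(\omega)=\sum_{j\equiv1\ (\mathrm{mod}\ q)}c_{q,j}e^{-2\pi ij\omega}
\]
such that $\sum_q\Phi_q=1$ on $E$, $|\Phi_q^{(k)}|\lesssim_kJ^k$ for all $k\ge0$, and
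\[
\sum_j(1+|j|/J)^{10}|c_{q,j}|^2\lesssim qn_q/J .
\]
\end{lemma}

\begin{proof}
The functions $\beta_r(\omega)=\beta(J\omega-r)$, $r\in\Z/J\Z$, define a partition of unity on $\R/\Z$. Keep those $r$ for which $\beta_r(\omega_r)\ne0$ at some $\omega_r\in E$, and fix such a point. Let $q(r)$ be the largest $q$ for which $\omega_r$ is not $q$-crowded. It exists because no point is $1$-crowded. Put
\[
\Phi_q(\omega)=\sum_{r:\,q(r)=q}\ \sum_{k=0}^{q-1}e^{2\pi ik/q}\beta_r(\omega+k/q).
\]
The sum over $k$ cancels all frequencies $j\not\equiv1\pmod q$.

The term $(r,k)$ is non-zero only if $\omega+k/q$ is within $2/J$ of $\omega_r$. Since $\omega_r$ is not $q$-crowded, the terms with $k\ne0$ vanish on $E$. Hence $\sum_q\Phi_q=1$ on $E$. For the same reason, two terms of $\Phi_q$ that are non-zero at the same point have the same $k$. So at most two terms are non-zero at any point, which gives the derivative bounds.

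At most $2n_q$ indices have $q(r)=q$, so the support of $\Phi_q$ has measure at most $4qn_q/J$. Parseval's identity for $\Phi_q$ and $\Phi_q^{(5)}$ gives the last bound.
\end{proof}

Let $U_\ell$ be the Fourier multiplier $e^{-i\ell\sigma}$. On each spoke it acts as a constant. For every $\gamma\in\R$,
\begin{equation}\label{slide}
e^{-i\ell\sigma}=e^{-i\ell\gamma}\,e^{-i\xi\cdot(-\gamma\ell,\,\ell)}\,e^{i\ell(\xi_1-1)(\sigma-\gamma)} .
\end{equation}
Thus $U_\ell$ translates a wave packet of slope $\gamma$ by $(-\gamma\ell,\ell)$, up to a phase and a dispersive factor. We shall fill part of $S_R$ with packets that pile up under many of the $U_\ell$. Packets with disjoint spectra add in an $\ell^2$ fashion, so piling them up lowers the $L^1$ norm.

\begin{proof}[Proof of Theorem \ref{thm_any}]
Let $h=c_1R$, where the small absolute constant $c_1$ is fixed in Step 1. Let $K$ be the largest power of two for which
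\[
J=K^2(\log_2K)^2\quad\text{and}\quad w=KJ\quad\text{satisfy}\quad w^2\le h .
\]
Then $K\asymp h^{1/6}/\ln^{2/3}h$, and therefore $\delta:=m/(hK)\to0$ as $R\to\infty$.

\emph{Step 1: the image.} Draw $\gamma$ uniformly from $[0,\frac1{10}]$ and $d$ uniformly from $[Kh,2Kh]$, independently of each other and of the angles. For $0\le b<K$ let
\[
\gamma_b=\gamma+bw/d,\qquad W_b=[\gamma_b-1/h,\gamma_b+1/h].
\]
Since $J/2\le hw/d\le J$, the windows $W_b$ are disjoint and lie within $w/h$ of $\gamma$. With $b(k)=k\bmod K$, define
\[
\hat F_b(\xi)=\beta(w(\xi_1-1))\,\beta(h(\sigma-\gamma_b)),\qquad
f_k(p)=F_{b(k)}(p_1-wk,p_2),\qquad f=\sum_{k=0}^{w-1}f_k .
\]
For large $R$ the spectrum lies in $|\xi|\le5/4$. Lemma~\ref{lem_loc}, with parameters $w,h,\gamma$, and the inequality $w^2\le h$ give
\[
\|f_k\|_{L^1}\lesssim1,\qquad\int(1+|p|/h)|f|\lesssim w,\qquad\|f\|_\infty\lesssim(wh)^{-1}.
\]
For $\sigma\in W_b$ we have $|\hat f|=|\hat F_b|\,|\sum_{r=0}^{J-1}e^{-iwKr\xi_1}|$. The last factor has mean square $J$ and period $2\pi/(wK)\le1/(2w)$. Hence $\|f\|_{L^2}^2\gtrsim KJ/(wh)=1/h$, and
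\[
\|f\|_{L^1}\ge\|f\|_{L^2}^2/\|f\|_\infty\gtrsim w,\qquad\int_{|p|>R/2}|f|\lesssim c_1w .
\]
We fix $c_1$ so that the last integral is at most $\frac{c_0}2\|f\|_{L^1}$.

\emph{Step 2: the competitor.} Let $\Sigma$ be the set of slopes of the non-vertical spokes. Vertical spokes miss the spectrum. Call $W_b$ \emph{light} if $|\Sigma\cap W_b|\le K$, and \emph{heavy} otherwise. For each light window apply Lemma~\ref{lem_int} to
\[
E_b=\{d\sigma/2\pi\bmod1:\ \sigma\in\Sigma\cap W_b\}.
\]
This gives $\Phi_{b,q}$, $c_{b,q,j}$ and $n_{b,q}$. For heavy windows set $c_{b,q,j}=n_{b,q}=0$.

Let $\hat g=\hat f\sum_q\Phi_{b,q}(d\sigma/2\pi)$ when $\sigma$ lies in a light window $W_b$, and $\hat g=\hat f$ elsewhere. Condition (i) of Proposition~\ref{prop_tr} holds by construction. So does (iii), because $Jd\le2wh\lesssim R^{3/2}$. Furthermore,
\[
g=\sum_{k:\,W_{b(k)}\text{ heavy}}f_k+\sum_q\sum_{j\equiv1\ (\mathrm{mod}\ q)}g_{q,j},\qquad
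g_{q,j}=\sum_kc_{b(k),q,j}\,U_{jd}f_k .
\]

\emph{Step 3: the packets pile up.} Fix $q$ and $j\equiv1\pmod q$, and write $\rho_j=1+|j|/J$. Apply \eqref{slide} with slope $\gamma_b$, where $b=b(k)$. Up to a unimodular constant, $U_{jd}f_k$ is the translate by
\[
\big(w(k-bj)-\gamma jd,\ jd\big)
\]
of the function with Fourier transform $G_j(w(\xi_1-1),h(\sigma-\gamma_b))$, where
\[
G_j(u,v)=e^{ijd\,uv/(wh)}\beta(u)\beta(v).
\]
As $d/(wh)\le2/J$, we have $\|G_j\|_{H^3}\lesssim\rho_j^3$.

Group the indices $k$ by the value of $k-b(k)j$. This integer has modulus at most $w\rho_j$. It is divisible by $q$, because $j\equiv1$ and $k\equiv b(k)\pmod q$. So there are $O(w\rho_j/q)$ groups. Within a group the translation is the same and the values $b(k)$ are distinct, so the profiles have disjoint supports. By Lemma~\ref{lem_loc}, the group contributes $O(\rho_j^3)$ times the $\ell^2$ norm of its coefficients to the $L^1$ norm. Each $b$ occurs for $J$ indices $k$, so Cauchy--Schwarz over the groups gives
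\[
\|g_{q,j}\|_{L^1}\lesssim\rho_j^{7/2}\Big(\frac{wJ}q\sum_b|c_{b,q,j}|^2\Big)^{1/2}.
\]
We sum over $j$ using Cauchy--Schwarz, the bound $\sum_{j\equiv1\,(q)}\rho_j^{-2}\lesssim J/q$, and Lemma~\ref{lem_int}:
\begin{equation}\label{level}
\sum_j\|g_{q,j}\|_{L^1}\lesssim\Big(\frac{wJ}q\cdot\frac Jq\cdot\frac qJ\sum_bn_{b,q}\Big)^{1/2}
=w\Big(\frac1K\sum_b\frac{n_{b,q}}q\Big)^{1/2}.
\end{equation}

\emph{Step 4: averaging.} Condition on the angles. Given $d$, a fixed slope lies in $W_b$ with probability at most $20/h$. Thus $\E n_{b,K}\le20\delta K$, and $W_b$ is heavy with probability at most $20\delta$.

Let $q<K$. A $2q$-crowded point comes from distinct slopes $\sigma,\sigma'$ in a light window such that $d|\sigma-\sigma'|/2\pi$ is within $4/J$ of a positive multiple of $1/(2q)$. Fewer than $K$ slopes lie between $\sigma$ and $\sigma'$, which leaves at most $2mK$ ordered pairs in $\Sigma$ to consider.

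For each such pair, $d|\sigma-\sigma'|/2\pi$ is uniform on an interval $[X,2X]$. The event is impossible unless $X\ge1/(8q)$, and then its probability is at most $(2qX+2)\,8/(JX)\lesssim q/J$. This event depends only on $d$, and we also need $\sigma\in W_b$. Hence
\[
\E n_{b,q}\lesssim mK\cdot\frac qJ\cdot\frac1h=\frac{\delta q}{(\log_2K)^2}.
\]
There are $\log_2K$ values $q<K$. By \eqref{level} and Jensen's inequality,
\[
\E\|g\|_{L^1}\lesssim w(\delta+\sqrt\delta)=o(w).
\]
By Markov's inequality, (ii) holds with probability at least $9/10$ when $R$ is large. By Fubini's theorem, some fixed value of $(\gamma,d)$ achieves this probability over the angles alone. The function $f$ depends only on $(\gamma,d)$, so Proposition~\ref{prop_tr} completes the proof.
\end{proof}

For independent angles with bounded density, few slopes are tightly clustered. A single focal region is then enough, and the bound improves.

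\begin{proof}[Proof of Theorem \ref{thm_iid}]
A lost image stays lost when spokes are removed, so we may take $m=\lfloor s^{2/3}/\ln^2s\rfloor$. Let $w=\sqrt m$, $h=c_1R$, $\kappa=h/w$ and $D=hw$. Note that $\kappa=D/m\to\infty$. Define
\[
\hat F(\xi)=\beta(w(\xi_1-1))\beta(w\sigma),\qquad f=U_DF .
\]
By \eqref{slide}, $\hat f=e^{-iD\xi_2}G(h(\xi_1-1),h\sigma)$ with $G(u,v)=e^{iuv/\kappa}\beta(u/\kappa)\beta(v/\kappa)$. Since $\|G\|_{H^3}\lesssim\kappa$, Lemma~\ref{lem_loc} gives
\[
\int(1+|p-p_0|/h)|f(p)|\,dp\lesssim\kappa,\qquad p_0=(0,D).
\]
Integrating first in $\sigma$ in the inversion formula, we find
\[
|f(p)|\lesssim\int_{|t-1|\le1/w}\frac1w\Big|\hat\beta\Big(\frac{D-tp_2}w\Big)\Big|\,dt\lesssim\frac1D .
\]
Indeed, for $|p_2|\ge D/2$ the integral is at most $\|\hat\beta\|_{L^1}/|p_2|$, and otherwise the integrand is $O(1/D)$. As $\|f\|_{L^2}^2\asymp w^{-2}$, we obtain $\|f\|_{L^1}\gtrsim\kappa$. Fix $c_1$ so that $\int_{|p-p_0|>R/2}|f|\le\frac{c_0}2\|f\|_{L^1}$.

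Let $\Sigma$ be the set of slopes of spokes in $[-1/w,1/w]$. The \emph{gap} of $\zeta\in\Sigma$ is the smaller of $1/m$ and its distance to $\Sigma\setminus\{\zeta\}$. Consider the scales $\delta=2^k/D\le1/m$, $k\ge0$.
\begin{itemize}
\item For $k\ge1$, let $\Sigma_\delta$ consist of the slopes with gap in $[\delta,2\delta)$, and put
\[
\Phi_\delta(\sigma)=\sum_{\zeta\in\Sigma_\delta}e^{-iD\zeta}\beta((\sigma-\zeta)/\delta).
\]
\item For $k=0$, let $\Sigma_\delta$ consist of the slopes with gap less than $2/D$, and put
\[
\Phi_\delta(\sigma)=e^{-iD\sigma}\sum_r\beta(D\sigma-r).
\]
The sum is over the integers $r$ with $\beta(D\zeta-r)\ne0$ for some $\zeta\in\Sigma_\delta$.
\end{itemize}
In both cases $\Phi_\delta$ equals $e^{-iD\sigma}$ on $\Sigma_\delta$ and vanishes on the rest of $\Sigma$. Its $j$-th derivative is $O_j(\delta^{-j})$, and its support has measure $O(\delta|\Sigma_\delta|)$. The slopes are independent with density at most $2B$, so
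\[
\E|\Sigma_\delta|\lesssim_B\frac mw\cdot m\delta .
\]

Put $\hat g_\delta=\Phi_\delta(\sigma)\hat F$ and $g=\sum_\delta g_\delta$, so that $\hat g=\hat f$ on the spokes. Apply Lemma~\ref{lem_loc} to $g_\delta$, with $1/(w\delta)$ and $1/\delta$ in place of $w$ and $h$. The profile is $\beta(m\delta u)\beta(w\delta v)\Phi_\delta(\delta v)$. It has bounded derivatives and support of area $O(|\Sigma_\delta|/(m\delta))$. Hence $\E\|g_\delta\|_{L^1}\lesssim_B\sqrt{m/w}=\sqrt w$, and
\[
\frac{\E\|g\|_{L^1}}{\|f\|_{L^1}}\lesssim_B\frac{\sqrt w\ln R}\kappa\lesssim\frac{m^{3/4}\ln R}R\longrightarrow0 .
\]
Translate $f$ and $g$ by $-p_0$. Then (i) holds, and (ii) holds with probability at least $9/10$. Condition (iii) holds because $D\lesssim R^{5/3}$. Since $f$ is deterministic, Proposition~\ref{prop_tr} applies.
\end{proof}

We turn to the upper bound. Define the ramp filter
\[
\varrho_\theta(r)=\frac1{8\pi^2}\int_\R|t|\,\hat\chi(tu_\theta)e^{itr}dt .
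\]
Two integrations by parts, and polar coordinates, give respectively
\begin{equation}\label{ramp}
|\varrho_\theta(r)|\lesssim(1+|r|)^{-2},\qquad
\int_\T\varrho_\theta(p\cdot u_\theta)\,d\theta=\chi(p)=\delta_{p,0}\quad(p\in\Z^2).
\end{equation}
A direct Monte Carlo evaluation of this backprojection formula has large variance at points where many lines of high amplitude meet. We reduce the variance by subtracting from each such line a copy rotated slightly about the meeting point.

\begin{lemma}\label{lem_app}
Let $N$ exceed an absolute constant and let $L\ge\ln n$. Fix $v\in\C^Q$ supported in $S$ with $\|v\|_\infty\le1$. For every $\lambda$ and every $I\in\mathcal I_\lambda$, draw at least $CL^4$ uniform angles in $I$, all independently, and let $A$ be the resulting matrix. With probability at least $1-e^{-L}$ there is a vector $\nu$ with
\[
\|A^*\nu-v\|_\infty\le\tfrac14,\qquad\|\nu\|_1\lesssim s^2 .
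\]
\end{lemma}

\begin{proof}
\emph{Step 1: decomposition into lines.} The function $V_\phi(r)=\sum_qv_q\varrho_\phi(r-q\cdot u_\phi)$ has spectrum in $[-4.6,4.6]$. For $k\in\frac12\Z$ put $\alpha(\phi,k)=\frac12V_\phi(k)$ and $\psi_{\phi,k}(p)=\psi(p\cdot u_\phi-k)$. By \eqref{ramp} and the sampling theorem,
\begin{equation}\label{fbp}
v_p=\int_\T\sum_k\alpha(\phi,k)\psi_{\phi,k}(p)\,d\phi,\qquad p\in Q .
\end{equation}
We also have
\[
|\alpha(\phi,k)|\lesssim\tau_S(\phi),\qquad\sum_k|\alpha(\phi,k)|\lesssim s,\qquad\int_\T\sum_k|\alpha(\phi,k)|^2d\phi\lesssim s .
\]
The first two bounds follow from \eqref{ramp}. By Plancherel, the third integral is a constant times $\int|\xi|\,|\hat\chi\hat v|^2d\xi\lesssim\|v\|_2^2$.

In Steps 2 and 3 fix $\lambda$, and let $\delta=\delta_\lambda=2\pi/M_\lambda$. Then $\lambda\delta\lesssim1$ and $\lambda^2s\delta^3\lesssim1$. Let $\alpha_\lambda$ be the restriction of $\alpha$ to the angles with $\lambda\le\tau_S(\phi)<2\lambda$. These angles are covered by $\mathcal I_\lambda$.

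\emph{Step 2: pivots.} Call a pair $(\phi,k)$ with such an angle a \emph{line}. It \emph{passes through} $q\in\Z^2$ if $|q\cdot u_\phi-k|\le1$. The \emph{energy} of a set of lines is $\int\sum_k|\alpha_\lambda|^2d\phi$, taken over that set.

Initially all lines are free. As long as the free lines through some $q\in\Z^2$ have energy above $1/\delta$, assign to them the \emph{pivot} $q$; they are then no longer free. The process stops after $P\lesssim s\delta$ pivots.

A line within distance $r\ge1$ of $p$ passes through one of the $O(r^2)$ lattice points within distance $r+1$ of $p$. By Cauchy--Schwarz and the decay of $\psi$,
\begin{equation}\label{free}
\int\Big|\sum_{k\text{ free}}\alpha_\lambda\psi_{\phi,k}(p)\Big|^2d\phi
\lesssim\int\sum_{k\text{ free}}|\alpha_\lambda|^2|\psi_{\phi,k}(p)|\,d\phi\lesssim\frac1\delta .
\end{equation}

\emph{Step 3: rotation about the pivots.} Let $(\phi,k)$ have pivot $q$, and let $\phi\in I\in\mathcal I_\lambda$. The \emph{load} of an angle $\theta\in I$ for this line is the number of lines $(\phi,k')$, with the same $\phi$, that have a pivot $q'$ satisfying
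\begin{equation}\label{load}
|(q'-q)\cdot u_\theta|\le1 .
\end{equation}
Suppose that $|k-k'|\ge6$ and that \eqref{load} holds somewhere on $I$. Since $|(q'-q)\cdot u_\phi|\ge|k-k'|-2$, we get $\delta|q'-q|\ge|k-k'|/2$. The angles satisfying \eqref{load} have measure $O(1/|q'-q|)$, so they fill a fraction $O(1/|k-k'|)$ of $I$. At most $5P\lesssim n$ lines with angle $\phi$ have a pivot. The mean load on $I$ is therefore $O(L)$. By Markov's inequality, at least half of $I$ consists of \emph{good} angles, meaning those of load at most a suitable constant times $L$.

Reserve $m_1=\lceil C_1L\rceil$ of the random angles in each arc. Let $\theta$ be the first reserved angle of $I$ that is good for $(\phi,k)$, and set
\[
\tilde\psi_{\phi,k}(p)=\psi\big((p-q)\cdot u_\theta+q\cdot u_\phi-k\big).
\]
For free lines set $\tilde\psi_{\phi,k}=0$.

If a line with a pivot has no good reserved angle, delete it. Over all $\lambda$, the deleted lines have expected mass $\int\sum_k|\alpha|\,d\phi\lesssim s2^{-m_1}$. So for a large absolute constant $C_1$, with probability at least $1-\frac12e^{-L}$, the deletions change \eqref{fbp} by at most $1/12$ at every $p$. We condition on reserved angles with this property, and omit deleted lines from now on.

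Fix $\phi$ and a reserved angle $\theta$. Among the lines $(\phi,k)$ rotated to $\theta$, at most $O(L)$ have $q\cdot u_\theta$ in any given unit interval, by the definition of the load. It follows that
\begin{equation}\label{sup}
\sum_k|\tilde\psi_{\phi,k}(p)|\lesssim m_1L\lesssim L^2 .
\end{equation}
Next fix a pivot $q$. For each $\phi$ at most five lines have this pivot. Differentiating in the angle of rotation gives
\begin{equation}\label{rot}
\int\sum_{k\text{ with pivot }q}|\psi_{\phi,k}(p)-\tilde\psi_{\phi,k}(p)|\,d\phi
\lesssim\int_\T\int_{\phi-\delta}^{\phi+\delta}\frac{|p-q|\,d\theta\,d\phi}{(1+|(p-q)\cdot u_\theta|)^2}\lesssim\delta .
\end{equation}

Let $Y_\lambda(\phi,p)=\sum_k\alpha_\lambda(\phi,k)(\psi_{\phi,k}-\tilde\psi_{\phi,k})(p)$. By \eqref{sup} and \eqref{rot}, the lines with a pivot contribute a function of $\phi$ with supremum $O(\lambda L^2)$ and $L^1$ norm $O(\lambda P\delta)$. The free lines contribute a function with supremum $O(\lambda)$ that satisfies \eqref{free}. Therefore
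\begin{equation}\label{var}
\delta|Y_\lambda|\lesssim L^2,\qquad
\delta\int_\T|Y_\lambda(\phi,p)|^2d\phi\lesssim1+L^2\lambda^2s\delta^3\lesssim L^2 .
\end{equation}

\emph{Step 4: sampling.} Take $m_2=\lceil C_2L^4\rceil$ further angles $\phi_{I,i}$ in each arc, and define
\[
\tilde v(p)=\sum_\lambda\Big(\int\sum_k\alpha_\lambda\tilde\psi_{\phi,k}(p)\,d\phi
+\frac{\delta_\lambda}{m_2}\sum_{I\in\mathcal I_\lambda}\sum_{i=1}^{m_2}Y_\lambda(\phi_{I,i},p)\Big).
\]
Its conditional mean is the right side of \eqref{fbp} after the deletions. There are $O(L)$ values of $\lambda$. By \eqref{var}, the random terms are $O(L^2/m_2)$ and their variances sum to $O(L^3/m_2)$. For large $C_2$, Proposition~\ref{prop_B} and a union bound show that, with conditional probability at least $1-\frac12e^{-L}$, we have $|\tilde v(p)-v_p|\le1/6$ on all of $Q$.

The function $\tilde v$ is a superposition of ridges $\psi(p\cdot u_\theta-r)$ whose angles $\theta$ have been acquired. The total mass of the coefficients is $O(s\ln 2s)=O(s^2)$. If $|r|>3N$, such a ridge is $O(N^{-5})$ on $Q$. If $|r|\le3N$, Poisson summation and $3+\sqrt2<2\pi$ give
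\[
\psi(p\cdot u_\theta-r)=\frac1{2\pi N}\sum_{t\in\mathcal T}\hat\psi(t)e^{-itr}e^{itp\cdot u_\theta}+O(N^{-5}),\qquad p\in Q .
\]
Thus $\tilde v=A^*\nu+O(s^2N^{-5})$ on $Q$, with $\|\nu\|_1\lesssim s^2$. The error is $O(1/N)$, which is below $1/12$ for large $N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_up}]
Let $L=3\ln(n/\varepsilon)$ and $r=\lceil\log_4(4s)\rceil$. A draw from $\mu_S$ consists of a uniform label $(\lambda,I)$ followed by a uniform angle in $I$. By Proposition~\ref{prop_Z} below, $m/Z_S$ exceeds a large multiple of $L^5$. By Proposition~\ref{prop_B}, with probability at least $1-\varepsilon/2$ every label occurs at least $m/(2Z_S)$ times. Given such labels, the spokes split into $r$ independent batches, each satisfying the hypothesis of Lemma~\ref{lem_app}.

Let $v$ be $\sgn(x)$ or one of the basis vectors $e_q$, $q\in S$. Apply the lemma to $v$ with the first batch. Apply it with the second batch to the residual, restricted to $S$ and multiplied by $4$, and continue in this way. The error made in round $j$ is at most $4^{-j}$. All $(s+1)r$ applications succeed except with probability $(s+1)re^{-L}\le\varepsilon/2$.

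Summing over the rounds gives $\nu$ with $\|\nu\|_1\lesssim s^2$ such that $|A^*\nu-v|\le1/(4s)$ on $S$ and $|A^*\nu|\le1/3$ off $S$. Hence, for all $z\in\C^Q$,
\begin{equation}\label{cert}
|\langle v,z\rangle|\le\frac1{4s}\|z_S\|_1+\frac13\|z_{S^c}\|_1+Cs^2\|Az\|_\infty .
\end{equation}
Sum \eqref{cert} over $v=e_q$, and then insert the result in \eqref{cert} for $v=\sgn(x)$:
\[
\|z_S\|_1\le\frac{4s}9\|z_{S^c}\|_1+Cs^3\|Az\|_\infty,\qquad
|\langle\sgn(x),z\rangle|\le\frac49\|z_{S^c}\|_1+Cs^2\|Az\|_\infty .
\]
For $z=x^\sharp-x$ we have $\|Az\|_\infty\le2\eta$, and minimality gives $\|z_{S^c}\|_1\le|\langle\sgn(x),z\rangle|$. It follows that $\|z_{S^c}\|_1\lesssim s^2\eta$ and $\|z_S\|_1\lesssim s^3\eta$.
\end{proof}

\section{Optimal sampling strategies}

We first estimate the normalising constant in \eqref{mu}.

\begin{prop}\label{prop_Z}
For every non-empty $S$ we have $Z_S\lesssim s^{2/3}\ln^{1/3}(2s)$. For $S=S_R$ we have $\mu_S\lesssim1$.
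\end{prop}

\begin{proof}
We use C\'ordoba's argument. For each $I\in\mathcal I_\lambda$ choose $\lambda$ points of $S$ in a strip of width $2$ whose normal lies in $I$, and call this set $T_I$. Two such strips meeting at an angle $\vartheta$ share $O(1/|\sin\vartheta|)$ lattice points. Since $\lambda\le M_\lambda\le s$,
\[
\sum_{I'}|T_I\cap T_{I'}|\lesssim\lambda+\sum_{k\le M_\lambda}\frac{M_\lambda}k\lesssim M_\lambda\ln(2s).
\]
Cauchy--Schwarz applied to $\sum_I\mathbf 1_{T_I}$ gives $(\lambda|\mathcal I_\lambda|)^2\lesssim s|\mathcal I_\lambda|M_\lambda\ln(2s)$. Thus
\[
|\mathcal I_\lambda|\lesssim s^{1/3}\lambda^{2/3}\min\big(1,\ s\ln(2s)/\lambda^2\big),
\]
and we sum over dyadic $\lambda$.

For the square, $\tau_S\asymp R$ at every angle. So $Z_S\gtrsim s^{2/3}$, while the double sum in \eqref{mu} is at most $\sum_{\lambda\lesssim R}M_\lambda\lesssim s^{2/3}$.
\end{proof}

We now evaluate the formulas of \cite{CK}. They are stated there for finitely many blocks of a square matrix, and we read their sums as integrals over the angle. A continuously sampled spoke with density compensation weights has the positive semidefinite Gram matrix
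\[
\mathcal G_\theta=\big(\varrho_\theta((p-q)\cdot u_\theta)\big)_{p,q\in Q}.
\]
By \eqref{ramp}, $\int_\T\mathcal G_\theta\,d\theta$ is the identity. With $C^1_\theta=\|\mathcal G_\theta P_S^*\|_{\infty\to\infty}$ and $C^2_\theta=\|P_S\mathcal G_\theta\|_{\infty\to\infty}$, Proposition 3 of \cite{CK} prescribes
\[
\pi^{\Theta_S}(\theta)=\frac{\sqrt{C^1_\theta C^2_\theta}}{\Theta_S},\qquad
\Theta_S=\int_\T\sqrt{C^1_\theta C^2_\theta}\,d\theta .
\]

\begin{prop}\label{prop_CK}
For $S=S_R\subset Q$ we have $C^1_\theta\asymp R$ and $C^2_\theta\asymp N$. Hence $\pi^{\Theta_S}\asymp1$ and $\Theta_S\asymp\sqrt{RN}$.
\end{prop}

\begin{proof}
The upper bounds follow from \eqref{ramp}. Since $\hat\chi$ is even, non-negative and equal to $1$ near the origin, $\varrho_\theta(r)\gtrsim1$ for $|r|\le1/5$. Some strip of width $1/5$ normal to $u_\theta$ contains $\gtrsim R$ points of $S_{\lfloor R/2\rfloor}$. Subtracting one of them gives $\gtrsim R$ points $q\in S_R$ with $|q\cdot u_\theta|\le1/5$. The row of $\mathcal G_\theta$ indexed by the origin now shows that $C^1_\theta\gtrsim R$. The same argument with $N$ in place of $R$ gives $C^2_\theta\gtrsim N$.
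\end{proof}

\begin{rem}\label{rem_signs}
Apply Theorem~\ref{thm_ABB} to the blocks $(2\pi\mathcal G_\theta)^{1/2}$ with $\theta$ uniform. We have $\Theta\lesssim R$ and $\|\mathcal G_\theta^{1/2}z\|_2\lesssim\sup_{|t|\le5}|\hat z(tu_\theta)|$. So for large $N$ and $m\ge Cs^{1/2}\ln^2(6n/\varepsilon)$, an image on $S_R$ with random signs is lost at precision $N^{-7}$ with probability at most $\varepsilon$. The gap between random and arbitrary signs is thus measured by one and the same notion of failure.
\end{rem}

\begin{rem}
Theorem~\ref{thm_iid} applies to $\pi^{\Theta_S}$. For $N=\lceil s^{5/6+1/a}\rceil$ we have $\Theta_S\asymp s^{2/3+1/(2a)}$, and $a$ is arbitrary. Hence a guarantee of the form $m\gtrsim\Theta_S^{\,t}\operatorname{polylog}n$ that covers radial spokes, arbitrary signs and polynomial precision must have $t\ge1$. With the one-sided parameter $\Theta\asymp s^{1/2}$ of \cite{ABB,BBW} in place of $\Theta_S$, it must have $t\ge4/3$.
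\end{rem}

\section{Conclusion}

Consider a square of $s$ pixels in a large field of view, with data of polynomial precision, and ignore logarithms. Dropping the random sign assumption raises the number of spokes from at most $s^{1/2}$ to exactly $s^{2/3}$ for the best bounded density. No law of the angles brings it below $s^{7/12}$. The density \eqref{mu} attains $s^{2/3}$ on every support. We have not determined the best exponent over all laws of the angles, which lies in $[7/12,2/3]$. By Theorem~\ref{thm_iid}, an exponent below $2/3$ would require dependent angles or laws without a bounded density.

\section*{Appendix}

\begin{prop}[Bernstein's inequality \cite{FR}, applied to real and imaginary parts]\label{prop_B}
Let $X_i$ be independent centred complex random variables with $|X_i|\le K$ and $\sum_i\E|X_i|^2\le V$. Then for all $t>0$,
\[
\mathbb P\Big(\Big|\sum_iX_i\Big|\ge t\Big)\le4\exp\Big(-\frac{t^2/4}{V+Kt/3}\Big).
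\]
\end{prop}

The next result is used only for the comparison in Remark~\ref{rem_signs}.

\begin{theorem}[Theorem 3.6 of \cite{ABB}]\label{thm_ABB}
Let $B_1,\dots,B_m$ be i.i.d.\ matrices with $\E B_l^*B_l=I_n$ and $\|B_l^*B_lP_S^*\|_{\infty\to\infty}\le\Theta$ almost surely, and let $A=m^{-1/2}(B_l)_{l\le m}$. Let $x$ be supported on $S$, $|S|=s$, with signs forming a Rademacher or Steinhaus sequence. Suppose that $\|y-Ax\|_2\le\eta$ and $m\ge C\Theta\ln^2(6n/\varepsilon)$. Then, with probability at least $1-\varepsilon$, a minimiser $x^\sharp$ of $\|z\|_1$ subject to $\|Az-y\|_2\le\eta$ satisfies $\|x^\sharp-x\|_2\le C\sqrt s\,\eta$.
\end{theorem}

\begin{thebibliography}{99}
\bibitem{ABB} B. Adcock, C. Boyer, S. Brugiapaglia, \emph{On oracle-type local recovery guarantees in compressed sensing}, arXiv:1806.03789.
\bibitem{AFST} G. S. Alberti, A. Felisi, M. Santacesaria, S. I. Trapasso, \emph{Compressed sensing for inverse problems and the sample complexity of the sparse Radon transform}, arXiv:2302.03577.
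\bibitem{Bo} J. Bourgain, \emph{Besicovitch type maximal operators and applications to Fourier analysis}, Geom. Funct. Anal. 1 (1991).
\bibitem{BBW} C. Boyer, J. Bigot, P. Weiss, \emph{Compressed sensing with structured sparsity and structured acquisition}, arXiv:1505.01619.
\bibitem{CP} E. J. Cand\`es, Y. Plan, \emph{A probabilistic and RIPless theory of compressed sensing}, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{CK} P. Ciuciu, A. Kazeykina, \emph{Anisotropic compressed sensing for non-Cartesian MRI acquisitions}, arXiv:1910.14513.
\bibitem{Co} A. C\'ordoba, \emph{The Kakeya maximal function and the spherical summation multipliers}, Amer. J. Math. 99 (1977).
\bibitem{DDP} C. Dossal, V. Duval, C. Poon, \emph{Sampling the Fourier transform along radial lines}, arXiv:1612.06752.
\bibitem{E} G. Elekes, \emph{Sums versus products in number theory, algebra and Erd\H os geometry}, in Paul Erd\H os and his Mathematics II, 2002.
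\bibitem{FR} S. Foucart, H. Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{G} D. Gross, \emph{Recovering low-rank matrices from few coefficients in any basis}, IEEE Trans. Inform. Theory 57 (2011).
\bibitem{KG} R. Kueng, D. Gross, \emph{RIPless compressed sensing from anisotropic measurements}, arXiv:1205.1423.
\bibitem{Lo} B. F. Logan, \emph{The uncertainty principle in reconstructing functions from projections}, Duke Math. J. 42 (1975).
\bibitem{M} J. Matou\v sek, \emph{Geometric Discrepancy}, Springer, 1999.
\end{thebibliography}

\end{document}
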